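# Nth Order Time Derivatives of Inverse Dynamics of Serial Revolute Chains in Cancellation-Free Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time derivatives of any order $k$ of the equations of motion (EOM) are available in recursive and closed forms. This paper asks how accurately they can be evaluated in floating-point arithmetic, and at what cost. For a serial chain with $n$ revolute joints, errors are compared with $uS$, where $u$ is the unit roundoff and $S$ is the sum of the moduli of all terms obtained by differentiating the expanded symbolic Lagrangian. In the standard worst-case rounding model, the algorithms of Kumar and Müller exceed $uS$ by a factor of order at least $(3/2)^k$ on suitable motions of almost every chain whose first two axes are not parallel. For an arm carrying a rotor the factor is unbounded. We present a recursion that generates the Lagrangian without cancellation. It needs $O(nk^2)$ operations and, when $(n+k)u$ is small, has error $O((n+k)uS)$, with constants independent of the robot and the motion. The factor $n+k$ is optimal for rounded inputs. For $n\ge2$ and almost all chains and configurations, every division-free straight-line program whose error is bounded by a multiple of $uS$ needs $\Omega(nk^2)$ multiplications.

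## I. Introduction

Time derivatives of the drive torques enter the feedforward control of robots with elastic joints and the planning of smooth motions. Apart from finite differences, they can be obtained by 1) differentiating the symbolic EOM, 2) propagating Taylor series through an inverse dynamics routine [7], or 3) differentiating the Newton–Euler recursion, or its matrix form, analytically. All three agree in exact arithmetic. The first produces expressions whose size is in general exponential in the number of joints. The other two are compact, but they carry terms that cancel only during evaluation.

Following second-order algorithms such as [2], [3], Kumar and Müller [1] gave recursive and closed forms for arbitrary order. Ali, Gabellieri and Franchi [4] treated floating-base trees in spatial representation and observed a cost quadratic in the order. Ishigaki, Ayusawa and Yoshida [5] added Jacobians of the higher-order quantities. Accuracy has been assessed experimentally in [5] and, for second-order partial derivatives, in [6]. The rounding error of a given Taylor computation can also be estimated a posteriori [8]. We know of no a priori error analysis for these time derivatives, and of no quadratic lower bound on their cost.

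The purpose here is to find out how much of the $k$th derivative survives rounding. For fixed-base serial chains with revolute joints, and relative to the termwise size $S$, we obtain three results.

1. The worst-case error of both forms in [1] can exceed $uS$ by a factor exponential in $k$, for almost all chains whose first two axes are not parallel. In a two-joint example, the worst-case error of these forms, and of the spatial recursion in [4], exceeds the exact value at order four in double precision.
2. A linear recursion with 19 coordinates per link has error $O((n+k)uS)$ for every such chain, including special geometries, as long as $(n+k)u$ is small. It costs $O(nk^2)$ operations.
3. This uniform error bound is optimal for rounded inputs. For almost all chains with $n\ge2$, the cost is optimal among division-free straight-line programs with any error bound proportional to $uS$.

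The construction starts from known ingredients: the recursive Lagrangian formulation [11], the recursion for energy functions [12], and spherical tensor bases [13]. Its new element is a redundant representation of the axially symmetric part of the inertia, which removes all cancellation. The idea that a componentwise error bound can force a slow algorithm is due to Miller [10], who proved this for matrix multiplication.

The EOM are used in terms of the Lagrangian $L$ as

$$Q_j=\frac{d}{dt}\frac{\partial L}{\partial \dot q_j}-\frac{\partial L}{\partial q_j},\qquad j=1,\dots,n. \tag{1}$$

Derivatives are written $\mathrm D^rf=f^{(r)}$, and products are differentiated with Leibniz' rule

$$(fg)^{(r)}=\sum_{s=0}^{r}\binom rs f^{(s)}g^{(r-s)}. \tag{2}$$

Section II defines the error measure and analyzes the existing forms. Section III derives the new algorithm and its error bound. Section IV proves the lower bounds. Section V gives an example and discusses the scope of the results, and Section VI concludes.

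## II. Rounding Errors of the Recursive and Closed Forms

### A. Lagrangian of an Open Chain

Let $\mathbf x,\mathbf y,\mathbf z$ be the standard basis of $\mathbb R^3$. Link $j$ carries a frame $\mathcal F_j$ whose $z$-axis is the axis of joint $j$. The coordinates $\boldsymbol\rho$ of a point in $\mathcal F_j$ are transformed to $\mathcal F_{j-1}$ by

$$\boldsymbol\rho\mapsto \mathbf r_j+\mathbf R_j\,\mathrm{Rot}_z(q_j)\boldsymbol\rho,\qquad \mathbf r_j=a_j\mathbf x+d_j\mathbf z,\quad \mathbf R_j=\mathrm{Rot}_x(\alpha_j). \tag{3}$$

Every revolute chain has such a Denavit–Hartenberg description. We take $a_1=d_1=\alpha_1=0$ and allow any gravity vector $\mathbf g$ in the inertial frame $\mathcal F_0$.

A link has mass $m$, first moment $\mathbf h=\int\boldsymbol\rho\,dm$, second moment $\boldsymbol\Sigma=\int\boldsymbol\rho\boldsymbol\rho^Tdm$, and inertia tensor $(\operatorname{tr}\boldsymbol\Sigma)\mathbf I-\boldsymbol\Sigma$. Its ten parameters are taken as

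$$m,\ h_x,\ h_y,\ h_z,\ \Sigma_{zz},\ \Sigma_{xx}+\Sigma_{yy},\ \Sigma_{xx}-\Sigma_{yy},\ \Sigma_{xy},\ \Sigma_{xz},\ \Sigma_{yz}.$$

These parameters, the lengths $a_j,d_j$ and the components of $\mathbf g$ are the *model data*. The twist angles $\alpha_j$ are arbitrary fixed numbers. Treating the model data as symbols and collecting like terms gives

$$L=\sum_\tau c_\tau\,\pi_\tau\,\psi_\tau(\dot{\mathbf q})\,e^{\mathrm i\boldsymbol\mu_\tau\cdot\mathbf q}. \tag{4}$$

Here $c_\tau\in\mathbb C$, $\pi_\tau$ is a monomial in the model data, $\psi_\tau$ is a monomial in the joint rates, and $\boldsymbol\mu_\tau\in\{-2,\dots,2\}^n$. Kinetic terms are quadratic in the rates and do not depend on $q_1$. Gravity terms have $\psi_\tau=1$ and $|\mu_{\tau j}|\le1$.

### B. Rounding Model and Error Measure

We use the standard model without overflow or underflow [9]. Each real operation returns its exact result times $1+\varepsilon$ with $|\varepsilon|\le u$. The *worst-case error* is the maximum over all such $\varepsilon$. Constants and inputs may also have relative error $u$. The inputs are the model data, the derivatives $q_j^{(r)}$ for $1\le r\le k+2$, and the numbers $e^{\mathrm i\mu q_j}$ for $|\mu|\le2$. For $u\le 1/100$, complex additions and multiplications obey the same model with complex $|\varepsilon|\le3u$ [9, Lemma 3.5].

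Since $Q_j^{(k)}$ passes through zero, errors are compared with the size of its terms, as is usual for polynomials. Put

$$\beta_j(t)=\sum_{r=1}^{k+2}|q_j^{(r)}|\frac{t^r}{r!},\qquad \bar L=\sum_\tau|c_\tau\pi_\tau|\,\psi_\tau(\dot{\boldsymbol\beta})\exp\Big(\sum_j|\mu_{\tau j}|\beta_j\Big),$$

and define

$$S_{j,k}=\Big[\mathrm D^{k+1}\frac{\partial\bar L}{\partial\dot\beta_j}+\mathrm D^{k}\frac{\partial\bar L}{\partial\beta_j}\Big]_{t=0}. \tag{5}$$

This is the sum of the moduli of all products that arise when (1) and $k$ further differentiations are applied to (4) term by term. Whatever cancels symbolically in the Lagrangian, for instance by $\cos^2q_j+\sin^2q_j=1$, has been removed before moduli are taken.

### C. Higher-Order Backward Step

The recursive algorithm of [1] stores the derivatives of the joint wrench $\mathbf W_2$ in $\mathcal F_2$. Its last backward step gives

$$Q_1^{(k)}=\sum_{r=0}^k\binom kr \big(\mathbf B_{2,1}^{(k-r)}\big)^T\mathbf W_2^{(r)}+(\text{terms without }\mathbf W_2),$$

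where $\mathbf B_{2,1}$ is the screw of joint 1 in $\mathcal F_2$. Its angular part is $(\sin\alpha_2\sin q_2,\ \sin\alpha_2\cos q_2,\ \cos\alpha_2)$. Let $t_x,t_y$ be the transverse torque components of $\mathbf W_2$. Rounding only their stored derivatives, with unfavorable signs, shows that the worst-case error is at least

$$u|\sin\alpha_2|\sum_{r=0}^k\binom kr\Big(|\mathrm D^{k-r}\sin q_2|\,|t_x^{(r)}|+|\mathrm D^{k-r}\cos q_2|\,|t_y^{(r)}|\Big). \tag{6}$$

The same holds for Taylor propagation through the body-fixed Newton–Euler recursion.

The closed form of [1] evaluates the Coriolis part as $\big[\sum_r\binom kr \mathsf J^{(k-r)T}(\mathsf{CJ})^{(r)}\big]\dot{\mathbf q}$ when $\ddot{\mathbf q},\dots,\mathbf q^{(k+1)}$ vanish. Here $\mathsf J$ is the system Jacobian, and $\mathsf{CJ}\dot{\mathbf q}$ is the stack of inertial wrenches of the links at constant rates. Give all entries in a row of $(\mathsf{CJ})^{(r)}$ the same relative error. This yields (6) again, with $\mathbf W_2$ replaced by that wrench of link 2.

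Now let $\sin\alpha_2\ne0$. Let joints 1 and 2 turn at constant rates $0<\nu<\Omega$, with the other joints at rest. In either case $t_x$ is a sum of sinusoids with frequency $2\Omega$ or at most $\Omega+\nu$.

The complex amplitude at $2\Omega$ is analytic in the model data and the configuration. It is not identically zero: if the only nonzero datum is $\Sigma_{xz}$ of link 2, then $t_x=-\Sigma_{xz}\nu^2\sin^2\alpha_2\sin q_2\cos q_2$. Hence, for almost all data and configurations, this amplitude is nonzero, and neither its phase nor $q_2$ is a multiple of $\pi/2$. There are then $c,C>0$ such that, for all $r$,

$$|\mathrm D^r\sin q_2|\ge c\,\Omega^r,\qquad |t_x^{(r)}|\ge c(2\Omega)^r-C(\Omega+\nu)^r.$$

So (6) is at least $u|\sin\alpha_2|\big(c^2(3\Omega)^k-cC(2\Omega+\nu)^k\big)$. On the other hand, (4) and (5) give $S_{1,k}=O((2\Omega)^k)$. This proves the first result.

**Theorem 1.** *Suppose the first two axes are not parallel. Let $\dot q_1=\nu$ and $\dot q_2=\Omega$ be constant with $0<\nu<\Omega$, and let the other joints be at rest. For almost all model data and configurations there is $c>0$ such that both algorithms of [1] have worst-case error at least $c\,(3/2)^k\,uS_{1,k}$ in $Q_1^{(k)}$, for all large $k$.*

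The backward step creates a third harmonic of $q_2$ that cancels in exact arithmetic. Differentiation amplifies it faster than any term of the true torque.

## III. Cancellation-Free $k$th-Order Inverse Dynamics Algorithm

### A. Moments of a Subchain

Let $\boldsymbol\rho(t)$ be the coordinates in $\mathcal F_j$ of a particle of links $j,\dots,n$. Integrate over these links to define

$$\boldsymbol\lambda_j=(m,\mathbf h,\boldsymbol\Sigma,\mathbf p,\mathbf l,T)=\int\big(1,\ \boldsymbol\rho,\ \boldsymbol\rho\boldsymbol\rho^T,\ \dot{\boldsymbol\rho},\ \boldsymbol\rho\times\dot{\boldsymbol\rho},\ \tfrac12|\dot{\boldsymbol\rho}|^2\big)\,dm .$$

We call the six components *kinds*. Link $j$ itself contributes a constant vector $\mathbf P_j$ whose last three kinds vanish. Set $\mathbf P_0=\mathbf 0$.

The change of frame (3) acts linearly on these moments, in three steps.

1. The substitution $\dot{\boldsymbol\rho}\mapsto\dot{\boldsymbol\rho}+\dot q_j\,\mathbf z\times\boldsymbol\rho$ acts as $\mathbf I+\dot q_j\mathbf N+\frac12\dot q_j^2\mathbf N^2$, where
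$$\mathbf N\boldsymbol\lambda=\big(0,\ \mathbf 0,\ \mathbf 0,\ \mathbf z\times\mathbf h,\ (\operatorname{tr}\boldsymbol\Sigma)\mathbf z-\boldsymbol\Sigma\mathbf z,\ \mathbf z\cdot\mathbf l\big),\qquad \mathbf N^3=\mathbf 0 .$$
2. All vectors and tensors are rotated by $\mathrm{Rot}_z(q_j)$.
3. The constant displacement $(\mathbf R,\mathbf r)=(\mathbf R_j,\mathbf r_j)$ acts as the map $\mathbf G_j$ that fixes $m$ and $T$ and sends

$$\begin{aligned}
\mathbf h&\mapsto\mathbf{Rh}+m\mathbf r, &\boldsymbol\Sigma&\mapsto\mathbf R\boldsymbol\Sigma\mathbf R^T+\mathbf r(\mathbf{Rh})^T+(\mathbf{Rh})\mathbf r^T+m\mathbf r\mathbf r^T,\\
\mathbf p&\mapsto\mathbf{Rp}, &\mathbf l&\mapsto\mathbf{Rl}+\mathbf r\times\mathbf{Rp}.
\end{aligned}\tag{7}$$

With $\mathbf U_j$ denoting the first two steps,

$$\boldsymbol\lambda_n=\mathbf P_n,\qquad\boldsymbol\lambda_{j-1}=\mathbf P_{j-1}+\mathbf G_j\mathbf U_j\boldsymbol\lambda_j,\qquad L=\mathbf f_0^T\boldsymbol\lambda_0, \tag{8}$$

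where $\mathbf f_0^T\boldsymbol\lambda:=T+\mathbf g\cdot\mathbf h$.

### B. Harmonic Coordinates

Vectors are resolved in the basis $\mathbf e_0=\mathbf z$, $\mathbf e_{\pm1}=\mathbf x\mp\mathrm i\mathbf y$. Symmetric tensors are resolved in the basis

$$\mathbf E_{\pm2}=\mathbf e_{\pm1}\mathbf e_{\pm1}^T,\quad \mathbf E_{\pm1}=\mathbf e_{\pm1}\mathbf z^T+\mathbf z\mathbf e_{\pm1}^T,\quad \mathbf E_\parallel=\mathbf z\mathbf z^T,\quad \mathbf E_\perp=\tfrac12(\mathbf I-\mathbf z\mathbf z^T).$$

The rotation $\mathrm{Rot}_z(q)$ multiplies $\mathbf e_\mu$ and $\mathbf E_\mu$ by $e^{\mathrm i\mu q}$. We call $\mu$ their *weight*. The scalars $m,T$ and the tensors $\mathbf E_\parallel,\mathbf E_\perp$ have weight zero. The coefficients of $\mathbf E_\parallel$ and $\mathbf E_\perp$ in $\boldsymbol\Sigma$ are $\Sigma_{zz}$ and $\Sigma_{xx}+\Sigma_{yy}$. Those of $\mathbf E_\mu$ are

$$\sigma_{\pm1}=\tfrac12(\Sigma_{xz}\pm\mathrm i\Sigma_{yz}),\qquad\sigma_{\pm2}=\tfrac14(\Sigma_{xx}-\Sigma_{yy}\pm2\mathrm i\Sigma_{xy}).$$

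Each basis element is determined by its kind and weight, except for $\mathbf E_\parallel$ and $\mathbf E_\perp$. A contribution could be split between these two and later recombined with opposite signs. To prevent this, we represent the weight-zero part of $\boldsymbol\Sigma$ by *four* numbers:

$$\boldsymbol\Sigma_0=\xi_1\mathbf E_\parallel+\xi_2\mathbf E_\perp+\xi_3(\mathbf E_\perp-\mathbf E_\parallel),\qquad \xi_4=2\xi_1-\xi_2-3\xi_3. \tag{9}$$

Note that $\boldsymbol\Sigma_0-\frac12\xi_4\mathbf E_\parallel$ is a multiple of $\mathbf I$. The vector $\boldsymbol\lambda$ now has 19 coordinates, and the maps above are extended to them as follows.

*1) Added tensors.* A tensor is added to $\boldsymbol\Sigma$ by $\mathbf P_j$ and by the terms of (7) that contain $\mathbf r$. If its weight-zero part is $A\mathbf E_\parallel+B\mathbf E_\perp$, then $(A,B,0,2A-B)$ is added to $(\xi_1,\dots,\xi_4)$.

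*2) Twist rotation.* Write $c_\alpha=\cos\alpha$ and $s_\alpha=\sin\alpha$. Then

$$\mathbf R\mathbf e_{\pm1}=\tfrac{1+c_\alpha}2\mathbf e_{\pm1}+\tfrac{1-c_\alpha}2\mathbf e_{\mp1}\mp\mathrm is_\alpha\mathbf z,\qquad\mathbf{Rz}=c_\alpha\mathbf z-\tfrac{\mathrm is_\alpha}2(\mathbf e_1-\mathbf e_{-1}).$$

It follows that the weight-zero part of $\mathbf R\big(\sum_{\mu\ne0}\sigma_\mu\mathbf E_\mu\big)\mathbf R^T$ is $\eta(\mathbf E_\perp-\mathbf E_\parallel)$, where

$$\eta=s_\alpha^2(\sigma_2+\sigma_{-2})+2\mathrm is_\alpha c_\alpha(\sigma_1-\sigma_{-1}).$$

Let $\kappa=1-\frac32s_\alpha^2$. For nonzero weights, let $\Gamma_{\mu\mu'}$ be the coefficient of $\mathbf E_\mu$ in $\mathbf R\mathbf E_{\mu'}\mathbf R^T$. The map $\boldsymbol\Sigma\mapsto\mathbf R\boldsymbol\Sigma\mathbf R^T$ is implemented as

$$\begin{aligned}
\xi_1'&=c_\alpha^2\xi_1+\tfrac12s_\alpha^2\xi_2, &\xi_2'&=s_\alpha^2\xi_1+(1-\tfrac12s_\alpha^2)\xi_2,\\
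\xi_3'&=\kappa\xi_3+\eta, &\xi_4'&=\kappa\xi_4-3\eta,\\
\sigma_{\pm1}'&=\sum_{\mu\neq0}\Gamma_{\pm1,\mu}\sigma_\mu\mp\tfrac{\mathrm i}4s_\alpha c_\alpha\xi_4,\quad &\sigma_{\pm2}'&=\sum_{\mu\neq0}\Gamma_{\pm2,\mu}\sigma_\mu-\tfrac18s_\alpha^2\xi_4 .
\end{aligned}\tag{10}$$

The first line is the weight-zero part of the rotated tensor $\xi_1\mathbf E_\parallel+\xi_2\mathbf E_\perp$. This $2\times2$ map has the eigenvector $\mathbf E_\perp-\mathbf E_\parallel$ with eigenvalue $\kappa$, which gives $\xi_3'$. It also satisfies $2\xi_1'-\xi_2'=\kappa(2\xi_1-\xi_2)$, so $\xi_4'$ preserves the relation in (9). The terms with $\xi_4$ in the last line are the components of nonzero weight of $\frac12\xi_4(\mathbf{Rz})(\mathbf{Rz})^T$.

*3) Joint motion.* The nonzero components of $\mathbf N\boldsymbol\lambda$ are

$$p_{\pm1}'=\pm\mathrm ih_{\pm1},\qquad l_{\pm1}'=-\sigma_{\pm1},\qquad l_0'=\xi_2+\xi_3,\qquad T'=l_0. \tag{11}$$

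Thus $\mathbf N$ commutes with the diagonal matrix $\mathbf H$ of weights, and $\mathbf U_j=\exp(\mathrm iq_j\mathbf H)\exp(\dot q_j\mathbf N)$.

With these definitions (8) remains valid. Put $\mathbf f_j^T=\mathbf f_{j-1}^T\mathbf G_j\mathbf U_j$. Then $L=\mathbf f_j^T\boldsymbol\lambda_j+\sum_{i<j}\mathbf f_i^T\mathbf P_i$, and only $\mathbf f_j$ depends on $q_j$ and $\dot q_j$. Therefore

$$\frac{\partial L}{\partial\dot q_j}=\mathbf f_j^T\mathbf N\boldsymbol\lambda_j,\qquad\frac{\partial L}{\partial q_j}=\mathrm i\,\mathbf f_j^T\mathbf H\boldsymbol\lambda_j. \tag{12}$$

### C. Absence of Cancellation

Unrolling (8) gives the closed form

$$L=\sum_{j=1}^n\mathbf f_0^T\mathbf G_1\mathbf U_1\cdots\mathbf G_j\mathbf U_j\mathbf P_j. \tag{13}$$

Write each matrix and vector entry as a sum of distinct monomials in the model data and joint rates, and multiply out. Call each nonzero product a *path*. Read from right to left, a path starts at one inertial parameter and visits one coordinate before and after each $\mathbf U_j$. Its value has the form $c\,\pi\,\psi(\dot{\mathbf q})e^{\mathrm i\boldsymbol\mu\cdot\mathbf q}$, where $\mu_j$ is the weight visited at joint $j$. We compare the paths having a given *label* $(\pi,\psi,\boldsymbol\mu)$.

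The label determines all kinds visited. Indeed, the inertial parameter in $\pi$ fixes the starting link and kind. Each factor $a_j$ or $d_j$ advances the kind, within $\mathbf G_j$, by one step along $m\to\mathbf h\to\boldsymbol\Sigma$ or $\mathbf p\to\mathbf l$. Each factor $\dot q_j$ advances it, within $\mathbf U_j$, along $\mathbf h\to\mathbf p$ or $\boldsymbol\Sigma\to\mathbf l\to T$. Nothing else changes the kind.

The label also determines the weights. Hence paths with the same label can differ only on *gaps*, by which we mean maximal stretches spent in $\xi_1,\dots,\xi_4$.

By (10), a path stays throughout a gap in one of the groups $\{\xi_1,\xi_2\}$, $\{\xi_3\}$, $\{\xi_4\}$. Every gap ends, since $\mathbf f_0$ vanishes on the kind $\boldsymbol\Sigma$. The label determines how the gap begins and ends, and there are three cases.

1. *The gap ends in some $\sigma_\mu$.* By (10), only $\xi_4$ leads there. The route through the gap is unique.
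2. *The gap begins from some $\sigma_\mu$ and ends through $\mathbf N$ or $\mathbf N^2$.* By (10) it begins in $\xi_3$ or $\xi_4$, and by (11) it ends from $\xi_2$ or $\xi_3$. So it stays in $\xi_3$, and the route is unique.
3. *The gap begins with an added tensor and ends through $\mathbf N$ or $\mathbf N^2$.* Added tensors do not feed $\xi_3$, and $\mathbf N$ does not read $\xi_4$. So the path stays in $\{\xi_1,\xi_2\}$ and ends from $\xi_2$. Of these two coordinates, the parameter $\Sigma_{zz}$ and the monomials $d_j,d_j^2$ feed only $\xi_1$. The parameter $\Sigma_{xx}+\Sigma_{yy}$ and the monomials $a_j,a_j^2$ feed only $\xi_2$, and $a_jd_j$ feeds neither. The first coordinate is thus fixed by the label. The possible routes differ only in factors from the first line of (10), which are nonnegative.

Consequently, the coefficients of all paths with the same label are positive multiples of one another. So $|c_\tau|$ is the sum of their moduli, which gives the following.

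**Lemma 1.** *For all twist angles, $\bar L$ is obtained from (13) by replacing every constant and model datum by its modulus, $\dot q_j$ by $\dot\beta_j$, and $e^{\mathrm i\mu q_j}$ by $e^{|\mu|\beta_j}$.*

Let bars denote the result of this replacement, and let $|\cdot|$ act entrywise on matrices. By (11), $|\mathbf N^2|=|\mathbf N|^2$ and $|\mathbf N|^3=\mathbf 0$. The derivation of (12) therefore also gives

$$\frac{\partial\bar L}{\partial\dot\beta_j}=\bar{\mathbf f}_j^T|\mathbf N|\bar{\boldsymbol\lambda}_j,\qquad\frac{\partial\bar L}{\partial\beta_j}=\bar{\mathbf f}_j^T|\mathbf H|\bar{\boldsymbol\lambda}_j. \tag{14}$$

### D. Higher-Order Inverse Dynamics Algorithm

Each time-dependent quantity is stored as its derivatives of orders $0,\dots,k+1$. The product $\mathbf U_j\mathbf v$ is evaluated as

$$\exp(\mathrm iq_j\mathbf H)\big[\mathbf v+\dot q_j(\mathbf N\mathbf v+\tfrac12\dot q_j\mathbf N^2\mathbf v)\big],$$

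and $\mathbf U_j^T\mathbf v$ likewise with $\mathbf N^T$. Each multiplication by $f=\dot q_j$ or $f=e^{\mathrm i\mu q_j}$ uses (2). The sums (2) and (15) are accumulated in order of *decreasing* $s$.

■ Input: model data, $e^{\mathrm i\mu q_j}$, and $\dot{\mathbf q},\dots,\mathbf q^{(k+2)}$

■ Preparation run: evaluate the entries of $\mathbf f_0,\mathbf G_j,\mathbf P_j$ as the sums of monomials used in Section III-C. For each $\varphi=e^{\mathrm i\mu q_j}$ and $r=1,\dots,k+1$, compute

$$\varphi^{(r)}=\sum_{s=1}^r\mathrm i\mu\binom{r-1}{s-1}q_j^{(s)}\varphi^{(r-s)}. \tag{15}$$

■ Forward recursion: for $j=1,\dots,n$, compute $\mathbf f_j=\mathbf U_j^T(\mathbf G_j^T\mathbf f_{j-1})$.

■ Backward recursion: set $\boldsymbol\lambda_n=\mathbf P_n$. For $j=n,\dots,2$, compute $\boldsymbol\lambda_{j-1}=\mathbf P_{j-1}+\mathbf G_j(\mathbf U_j\boldsymbol\lambda_j)$.

■ Output: for $j=1,\dots,n$, the real part of

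$$Q_j^{(k)}=\sum_{r=0}^{k+1}\binom{k+1}r\mathbf f_j^{(r)T}\mathbf N\boldsymbol\lambda_j^{(k+1-r)}-\mathrm i\sum_{r=0}^{k}\binom kr\mathbf f_j^{(r)T}\mathbf H\boldsymbol\lambda_j^{(k-r)}. \tag{16}$$

The output is exact in exact arithmetic by (1) and (12). Each joint requires a bounded number of Leibniz products, so the cost is $O(nk^2)$ for $k\ge1$.

### E. Rounding Error

Expand the computed value of (16) into products of inputs and constants, without collecting terms. Each product is multiplied by some number of factors $1+\varepsilon$ with $|\varepsilon|\le3u$.

The sum of the moduli of the unperturbed products is the output of the same program run on moduli, with the subtraction replaced by an addition. In that run, (15) produces the derivatives of $e^{|\mu|\beta_j}$ at $t=0$. The two recursions then produce the derivatives of $\bar{\mathbf f}_j$ and $\bar{\boldsymbol\lambda}_j$. By (14), the output is exactly $S_{j,k}$.

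It remains to count the factors $1+\varepsilon$ in one product.

- Term $s$ of (15) involves one input, one constant and two multiplications, and passes through at most $s$ additions. Since $s+4\le5s$, induction shows that a product in $\varphi^{(r)}$ carries at most $5r+1$ factors.
- Term $s$ of (2) passes through at most $s+1$ additions. Including the factors in $f^{(s)}$, it acquires $O(s+1)$ factors.
- A product in (16) passes each joint at most once, because $\mathbf f_j$ and $\boldsymbol\lambda_j$ involve disjoint sets of joints. At each joint it meets at most three sums (2) and $O(1)$ other operations. Its indices $s$ in all these sums add up to at most $k+1$.
- The final sums (16) contribute $O(k+1)$ factors.

The total is at most some $K=O(n+k)$. The error is thus at most $((1+3u)^K-1)S_{j,k}$, which is at most $6KuS_{j,k}$ when $3Ku\le1$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. For every serial chain with $n$ revolute joints, all model data, every motion and every $k\ge1$ with $c_0(n+k)u\le1$, the algorithm uses $O(nk^2)$ operations and returns values $\widehat Q_j^{(k)}$ with*

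$$\big|\widehat Q_j^{(k)}-Q_j^{(k)}\big|\le c_0(n+k)\,u\,S_{j,k},\qquad j=1,\dots,n.$$

*The numbers $S_{j,k}$ can also be computed with $O(nk^2)$ operations.*

## IV. Lower Bounds

### A. Accuracy

Take all lengths and twist angles equal to zero. Let only link $n$ have mass, with $\mathbf h=h_x\mathbf x$, and let $\mathbf g=g_x\mathbf x$. If joint 1 turns at a constant rate and the others are at rest, then

$$Q_1^{(k)}=g_xh_x\,\dot q_1^k\sin(q_1+\dots+q_n+k\pi/2),\qquad S_{1,k}=|g_xh_x\dot q_1^k|.$$

Rounding the inputs can replace $\dot q_1$ by $(1+u)\dot q_1$, or every $q_j$ by $q_j+u/2$. At suitable configurations this changes $Q_1^{(k)}$ by $kuS_{1,k}$ or $\frac n2uS_{1,k}$, respectively, to first order in $u$. Hence no algorithm with rounded inputs can improve the factor $n+k$ of Theorem 2, uniformly over all chains, by more than a constant.

### B. Number of Multiplications

Let $n\ge2$, and fix the robot and its configuration. Consider a straight-line program that computes $Q_1^{(k)}$ from the variables $q_j^{(r)}$, $1\le r\le k+2$, using real additions, subtractions and multiplications. Its constants may depend arbitrarily on the robot and the configuration. Call it *termwise stable* if there is a finite $A$, independent of the variables, such that its worst-case error at each input is at most $AuS_{1,k}+o(u)$ as $u\to0$. No restriction is placed on how $A$ grows with $n$ or $k$.

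*1) Orders of intermediate results.* Let $v_\gamma$ be the exact result of operation $\gamma$. Let $w_\gamma$ be the derivative of the output with respect to a perturbation added to that result. Both are polynomials in the variables. Rounding operation $\gamma$ alone shows that a termwise stable program satisfies

$$|v_\gamma w_\gamma|\le A\,S_{1,k}. \tag{17}$$

Define the *order* of a monomial as the sum of the derivative orders of its factors. Define the *spread* of a nonzero polynomial as its highest order minus its lowest order. Spreads add under multiplication.

The time scaling $q_j^{(r)}\mapsto\theta^rq_j^{(r)}$ multiplies the kinetic part of $S_{1,k}$ by $\theta^{k+2}$ and the gravity part by $\theta^k$. Letting $\theta\to0$ and $\theta\to\infty$ in (17) shows that $v_\gamma w_\gamma$ contains only orders from $k$ to $k+2$. Hence, for a multiplication $v_\gamma=v_\gamma'v_\gamma''$ with $v_\gamma w_\gamma\ne0$, the spreads of $v_\gamma'$, $v_\gamma''$ and $w_\gamma$ add up to at most 2.

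*2) The cubic part.* For each multiplication $\gamma$, let $\ell_\gamma',\ell_\gamma'',\ell_\gamma'''$ be the homogeneous linear parts of $v_\gamma',v_\gamma'',w_\gamma$. Modify the program by subtracting $\ell_\gamma'\ell_\gamma''$ from the result of every multiplication. By induction, every intermediate result is replaced by its affine part, so the new output has no cubic terms.

By Taylor expansion in the subtracted quantities, the new output also equals $Q_1^{(k)}-\sum_\gamma\ell_\gamma'\ell_\gamma''w_\gamma$ up to terms of degree at least four. Therefore

$$\text{cubic part of }Q_1^{(k)}=\sum_\gamma\ell_\gamma'\ell_\gamma''\ell_\gamma'''. \tag{18}$$

*3) Counting ranks.* The mass matrix $\mathbf M$ does not depend on $q_1$. So, apart from gravity terms of order $k$, we have $Q_1^{(k)}=\mathrm D^{k+1}\sum_jM_{1j}\dot q_j$.

Fix integers $1\le r_1<r_2<r_3$ with sum $k+2$. For $2\le i,j\le n$, the monomial $q_i^{(r_1)}q_j^{(r_2)}q_1^{(r_3)}$ arises only from $M_{11}\dot q_1$. Its coefficient is

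$$\frac{(k+1)!}{r_1!\,r_2!\,(r_3-1)!}\;\frac{\partial^2M_{11}}{\partial q_i\partial q_j}.$$

These coefficients form a matrix whose rank $n_0$ is that of the Hessian of $M_{11}$ in $q_2,\dots,q_n$.

A summand of (18) contributes a matrix of rank at most one for each assignment of $r_1,r_2,r_3$ to its three factors such that every factor contains a variable of the assigned order. Over *all* triples with sum $k+2$, a nonzero summand admits at most two such assignments. Indeed, by step 1 one factor has spread 0 and another has spread at most 1, and their orders determine the third.

The triples correspond to the partitions of $k-1$ into three positive parts, whose number is the integer nearest to $(k-1)^2/12$. Since rank is subadditive, twice the number of multiplications is at least $n_0$ times this number.

*4) The generic rank.* The Hessian determinant is analytic in the model data and the configuration. To see that it is nonzero almost everywhere, it suffices to find one nonzero value.

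Take $a_j\ne0$ for $j\ge2$, and let link $j$ be a point mass $\theta^j$ off axis $j$. Then $M_{11}=\sum_j\theta^jF_j$, where $F_j(q_2,\dots,q_j)$ is the squared distance of that point from axis 1. After row $j$ is divided by $\theta^j$, the Hessian tends to a triangular matrix as $\theta\to0$. Its diagonal entries are $\partial^2F_j/\partial q_j^2$.

Suppose such an entry vanished identically. Being periodic, $F_j$ would be constant in $q_j$. The circle traced by the point would then always lie on a circular cylinder about axis 1, so axis $j$ would always coincide with axis 1. This is impossible, because axis $j$ has distance $|a_j|>0$ from axis $j-1$ and so moves with $q_{j-1}$. The product of these analytic diagonal entries is therefore nonzero at some configuration, and so is the determinant for small $\theta$.

**Theorem 3.** *For a serial revolute chain with $n\ge2$, every termwise stable, division-free straight-line program for the single number $Q_1^{(k)}$ contains at least*

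$$\frac{n_0}2\left\lfloor\frac{(k-1)^2}{12}\right\rfloor$$

*multiplications, where $n_0$ is the rank of the Hessian of $M_{11}$ at the given configuration. For any twist angles, $n_0=n-1$ for almost all model data and configurations.*

## V. Results and Discussion

### A. Example: Fourth Order Inverse Dynamics of a Spindle

Consider two perpendicular intersecting axes, with $\alpha_2=\pi/2$ and $a_2=d_2=0$. Link 1 is massless. Link 2 is a rotor centered at the intersection, with inertia tensor $J\mathbf I$. Then $L=\frac12J(\dot q_1^2+\dot q_2^2)$, and

$$Q_1^{(k)}=Jq_1^{(k+2)},\qquad S_{1,k}=|Q_1^{(k)}|.$$

By Theorem 2, the new algorithm has *relative* error at most $c_0(k+2)u$ at every rotor speed.

Let $q_2=\pi/4+\Omega t$. At $t=0$ let $\dot q_1=\nu>0$ and $q_1^{(k+2)}=\nu^{k+2}$, with the derivatives in between equal to zero. The transverse torque on the rotor is $(t_x,t_y)=J\,\mathrm D(\dot q_1\sin q_2,\ \dot q_1\cos q_2)$.

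The $r$th derivatives of $\sin q_2$ and $\cos q_2$ have modulus $\Omega^r/\sqrt2$. The constant-rate part of the torque therefore contributes $u2^kJ\nu\Omega^{k+1}$ to (6). The term with $q_1^{(k+2)}$ changes this by at most $uJ\nu^{k+2}$. So both algorithms of [1] have worst-case relative error at least

$$u\big(2^k(\Omega/\nu)^{k+1}-1\big). \tag{19}$$

This is unbounded in the speed ratio at every fixed order. The table evaluates (19) for $\Omega/\nu=1000$ in double precision, $u=2^{-53}$.

| Order $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Lower bound (19) | $1.1\cdot10^{-13}$ | $2.2\cdot10^{-10}$ | $4.4\cdot10^{-7}$ | $8.8\cdot10^{-4}$ | $1.7$ |

Passing to the spatial representation does not remove the effect. The algorithm of [4], with the base at rest, forms $Q_2^{(k)}$ as a Leibniz sum of the joint screw and the wrench in $\mathcal F_0$. Here the axis of joint 2 is $(\sin q_1,-\cos q_1,0)$, and the transverse torque is $J\,\mathrm D(\dot q_2\sin q_1,\,-\dot q_2\cos q_1)$. Exchanging the motions of the two joints gives (19) again.

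For an exactly symmetric rotor, the problem can be avoided by hand with a gyrostat model [15]. Theorem 2 needs no such intervention. It also covers slightly unbalanced rotors and the generic chains of Theorem 1.

### B. Discussion on Computational Performance

In exact arithmetic, fast Fourier multiplication and Newton iteration for the exponential [14] evaluate the recursions of Section III with $O(nk\log k)$ operations and no division by variables. Theorem 3 shows that, for large $k$ and almost all chains, such a program is not termwise stable with any constant. Within this class of programs, the quadratic cost of Leibniz' rule is forced by accuracy.

The results have the following limits.

- Theorem 2 bounds the error relative to $S_{j,k}$. This can be much larger than $|Q_j^{(k)}|$ when distinct terms cancel numerically, as for counter-rotating parallel joints or mutually balanced links. Small relative error is not claimed in those cases.
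- Theorem 1 and (19) concern the worst case in the standard rounding model. A particular machine run may be more accurate.
- Theorem 3 does not cover programs with divisions or branches.
- The operation counts are asymptotic. No implementation or timing is reported here.

## VI. Conclusion

The Lagrangian of every serial revolute chain is generated without cancellation by a linear recursion with 19 coordinates per link. Differentiating this recursion gives the $k$th-order inverse dynamics in $O(nk^2)$ operations, with error $O((n+k)u)$ relative to the termwise size when $(n+k)u$ is small. The recursive and closed forms of [1] admit no such bound. The error factor is optimal for rounded inputs, and the cost is generically optimal among termwise stable division-free straight-line programs. It remains open whether divisions or branching allow a lower cost, and whether similar recursions exist for prismatic joints, closed loops and forward dynamics.
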